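# The best polynomial-time gap for maximum-entropy remote sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the maximum-entropy remote sampling problem (MERSP), we observe $s$ out of $n$ jointly Gaussian variables, chosen to reveal as much as possible about $t$ unobservable targets. Ponte, Fampa and Lee recently introduced a scaling parameter $\psi^*$ for this problem, and they found experimentally that the gap of their hyper-scaled NLP (hNLP) bound follows it. We ask how small a gap *any* polynomial-time upper bound can guarantee, given $\psi^*$, or given all canonical correlations between the observables and the targets.

We answer this question for every fixed ratio $s/n$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the covariance matrix of the observables relative to their conditional covariance matrix given the targets. The best gap is
$$\sum_{j\le s(n-s)/n}\log(\mu_j/\mu_{n+1-j}).$$
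A simple new bound attains it, whereas the hNLP and spectral bounds can miss it by a factor approaching 2. Our main result, which uses the recently proved Unique Games Theorem, is that improving it by any constant factor is NP-hard, for every prescribed spectrum. The results extend to the singular covariance matrices covered by the hNLP bound. In terms of $\psi^*$ alone, the best gap is $\min\{t,s(n-s)/n\}\log(1/\psi^*)$. For $t$ proportional to $n$, this remains true on sparse covariance matrices with bounded condition number.

## 1. Introduction

Consider a Gaussian vector with observable part $Y_N$, $N:=\{1,\dots,n\}$, and target part $Y_T$, $|T|=t$. Its covariance matrix $C$ is given, with $C[T,T]\succ0$. The covariance matrices of $Y_N$ before and after conditioning on $Y_T$ are
$$B:=C[N,N],\qquad B_T:=B-C[N,T]\,C[T,T]^{-1}C[T,N].$$
Let $0<s<n$. A set $S\subset N$ is *feasible* if $|S|=s$ and $B[S,S]\succ0$. The *maximum-entropy remote sampling problem* is
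$$z:=\max\{f(S):S\text{ feasible}\},\qquad f(S):=\operatorname{ldet}B[S,S]-\operatorname{ldet}B_T[S,S],\tag{MERSP}$$
where ldet is the log-determinant. The value $f(S)$ is twice the mutual information between $Y_S$ and $Y_T$. The *gap* of an upper bound is its excess over $z$.

We work in the class of instances treated by [Ponte, Fampa and Lee, 2026], in which $B_T\succeq\psi B$ for some $\psi>0$. It contains all instances with $C\succ0$. We let $r:=\operatorname{rank}B$ and assume $r\ge s$. The *spectrum* of an instance is the list
$$\mu_1\ge\dots\ge\mu_r\ge1$$
of nonzero eigenvalues of $B_T^\dagger B$. At most $t$ of them exceed 1, and the numbers $1-1/\mu_j$ are the squared canonical correlations of $Y_N$ and $Y_T$.

The two ends of the spectrum are the optimal scaling parameters of the hNLP bound. The original bound uses $\psi^*=1/\mu_1$, and the complementary bound uses $\mu_n$. In the experiments of [Ponte, Fampa and Lee, 2026, §7.3], the gaps are small when $\psi^*$ is near 1 and grow as $\psi^*$ falls. It is natural to ask how much of this behavior belongs to one relaxation and how much belongs to MERSP itself:

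> Given the spectrum, what is the least gap that a polynomial-time upper bound can guarantee?

To state the answer, we put $\delta_j:=\log\mu_j$ and
$$\Gamma_m:=\sum_{j=1}^m(\delta_j-\delta_{r+1-j}),\qquad k:=\min\left\{\left\lfloor\frac{s(n-s)}n\right\rfloor,\ r-s\right\}.\tag{1}$$
We prove that the gap $\Gamma_k$ is attainable, and that for fixed $s/n$ and $\varepsilon>0$, attaining $(1-\varepsilon)\Gamma_k$ is NP-hard.

**Literature.** [Anstreicher, Fampa, Lee and Williams, 2001] proved that MERSP is NP-hard, and they gave the spectral bound and the complementary NLP bound. The hNLP bound generalizes the latter. We know of no earlier worst-case analysis of these bounds in terms of the spectrum.

More is known in two special cases. For maximum-entropy sampling, a gap of order $s$ is attainable [Nikolov, 2015], and this order is unavoidable [Çivril and Magdon-Ismail, 2013]. For $t=1$, MERSP is subset selection in regression. That problem is hard to approximate in general [Foster, Karloff and Thaler, 2015], and it has guarantees and lower bounds in terms of the conditioning of $B$ [Das and Kempe, 2011; Lin, Mirrokni and Woodruff, 2026]. The spectrum is a different kind of parameter, because it is unchanged by every invertible linear transformation of $Y_N$.

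The closest result in spirit is that of [Hardt and Moitra, 2013] on robust subspace recovery. They use the overlap between a random subset and a hidden one, derandomize through the matroid base polytope, and show optimality under the Small-Set Expansion Hypothesis. The differences in (1) form the spectral spread of $\delta$, in the sense of [Knyazev and Argentati, 2010].

**Our approach.** The value $f(S)$ depends only on the span of the variables in $S$, and interlacing limits its change when a few variables are exchanged. This gives the upper bound quickly.

Most of the work is in the converse. We show that spans can simulate networks that move tokens by sorting them. We then build networks for which it is NP-hard to tell whether all $s$-sets have nearly the same span, or whether one of them differs from a common reference span in nearly $k$ orthogonal directions.

The reduction starts from the Unique Games Conjecture of [Khot, 2002], proved in the preprint [OpenAI, 2026]. A reader who prefers not to rely on that preprint can read §5 as conditional on the conjecture. The Appendix gives a version that needs only the PCP theorem. It is tight up to a constant factor for all spectra, and it is fully tight when $t/n$ is small.

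**Organization and Contributions.** In §2, we introduce the *anchored spectral bound* and prove that its gap is at most $\Gamma_k$. In §3, we convert sorter networks into MERSP instances. In §4, we show that for every spectrum of length $n$, the spectral bound and both hNLP bounds can simultaneously have gap nearly $\Gamma_s-\Gamma_1$, however their parameters are chosen. In §5, we prove that $\Gamma_k$ is optimal for every prescribed spectrum (Theorem 15), and we treat sparse, well-conditioned instances (Theorem 16). In §6, we list some open questions.

**Further Notation.** We write $[m]:=\{1,\dots,m\}$ and $M:=\operatorname{Diag}(\mu)$. The all-ones vector is $\mathbf e$, and $\mathbb R^S$ is the subspace of vectors supported on $S$. Matrix norms are spectral norms. For a subspace $\mathcal V$, we denote its orthogonal projector by $P_{\mathcal V}$. For subspaces of equal dimension,
$$\operatorname{dist}(\mathcal V,\mathcal W):=\|P_{\mathcal V}-P_{\mathcal W}\|$$
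equals the greatest distance from a unit vector of $\mathcal V$ to $\mathcal W$.

The sequence $\Gamma_m$ is concave, starts at $\Gamma_0=0$, and is nondecreasing for $m\le r/2$. We have $k\le\min\{s,r-s\}\le r/2$. In statements about algorithms, the data are rational.

## 2. The anchored spectral bound

For a subspace $\mathcal V\subseteq\mathbb R^r$ with orthonormal basis matrix $Q$, we define $F(\mathcal V):=\operatorname{ldet}(Q^\top MQ)$.

**Lemma 1.** *For every instance there is an $A\in\mathbb R^{r\times n}$ of rank $r$ with*
$$B_T=A^\top A,\qquad B=A^\top MA.$$
*An $s$-set $S$ is feasible exactly when $\dim A\mathbb R^S=s$, and then $f(S)=F(A\mathbb R^S)$.*

*Conversely, every such pair $(A,\mu)$ comes from an instance with $t=|\{j:\mu_j>1\}|$. Its covariance matrix is rational if $A$ and $\mu$ are, and it is positive definite if $r=n$.*

*Proof.* Because $\psi B\preceq B_T\preceq B$, the two matrices have the same kernel. So we can write $B_T=A^\top A$ and $B=A^\top XA$, with $X$ symmetric of order $r$. After multiplying $A$ on the left by an orthogonal matrix, $X$ is diagonal with nonincreasing entries. These entries are the nonzero eigenvalues of $B_T^\dagger B=A^\dagger XA$, so $X=M$.

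For feasible $S$, write the corresponding columns of $A$ as $QZ$, where $Q$ has orthonormal columns and $Z$ is nonsingular. The factor $(\det Z)^2$ cancels in $f(S)$.

For the converse, take independent Gaussian vectors $\xi$ and $\xi'$ with covariance matrices $I_r$ and $M-I_r$. Put $Y_N:=A^\top(\xi+\xi')$ and $Y_T:=(\xi'_j)_{j:\mu_j>1}$. If $r=n$, then $(Y_N,Y_T)$ is an invertible linear image of $(\xi,Y_T)$. ∎

**Lemma 2.** *If $S$ and $J$ are feasible, then $f(S)\le f(J)+\Gamma_{\min\{|S\setminus J|,\,r-s\}}$.*

*Proof.* Let $\mathcal W$ have codimension $m$ in an $s$-dimensional subspace $\mathcal V$. Let $a_1\ge\dots\ge a_s$ and $b_1\ge\dots\ge b_{s-m}$ be the eigenvalues of the compressions of $M$ to $\mathcal V$ and $\mathcal W$. Interlacing gives $a_i\ge b_i\ge a_{i+m}$. Hence $\prod a_i/\prod b_i$ lies between the product of the $m$ least $a_i$ and the product of the $m$ greatest. Interlacing the $a_i$ with the $\mu_j$, we obtain
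$$\sum_{j=1}^m\delta_{r+1-j}\ \le\ F(\mathcal V)-F(\mathcal W)\ \le\ \sum_{j=1}^m\delta_j .$$
Take $\mathcal W:=A\mathbb R^S\cap A\mathbb R^J$. The upper estimate for $A\mathbb R^S$ and the lower estimate for $A\mathbb R^J$ give $f(S)-f(J)\le\Gamma_m$. The result follows because $m\le\min\{|S\setminus J|,r-s\}\le r/2$. ∎

Next we need a short list of feasible sets, the *anchors*, such that every feasible set is near one of them.

**Lemma 3.** *In polynomial time, we can construct a family $\mathcal J$ of feasible sets such that every feasible $S$ satisfies $|S\setminus J|\le s(n-s)/n$ for some $J\in\mathcal J$. If $r=n$, the $n$ cyclic intervals of length $s$ form such a family.*

*Proof.* Each index lies in $s$ cyclic intervals, so their average overlap with $S$ is $s^2/n$. This settles the case $r=n$.

In general, the feasible sets are the bases of a truncated linear matroid, so the greedy algorithm minimizes linear functions over them. Put $p:=ns+1$ and $y^0:=0$. For $i=1,\dots,p$, let $J_i$ be a feasible set of least $y^{i-1}$-weight, and obtain $y^i$ by adding its indicator vector to $y^{i-1}$.

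Fix a feasible $S$, and let $c:=\max_i|S\cap J_i|$. The $y^{i-1}$-weight of $S$, and hence that of $J_i$, is at most $(i-1)c$. Thus $\|y^i\|^2\le\|y^{i-1}\|^2+2(i-1)c+s$. As $\mathbf e^\top y^p=ps$, we get
$$p^2s^2/n\le\|y^p\|^2\le p^2c+ps .$$
So $s^2\le nc+ns/p<nc+1$, and integrality gives $c\ge s^2/n$. ∎

We define the *anchored spectral bound* as
$$z_{\rm anc}:=\max_{J\in\mathcal J}f(J)+\Gamma_k .$$
It can be computed to any prescribed precision in polynomial time.

**Theorem 4.** *We have $z\le z_{\rm anc}\le z+\Gamma_k$, and the best anchor has objective value at least $z-\Gamma_k$. Moreover,*
$$\Gamma_k\le\min\left\{t,\frac{s(n-s)}n\right\}\log\frac1{\psi^*}.\tag{2}$$

*Proof.* Applying Lemmas 2 and 3 to an optimal $S$ gives $z\le z_{\rm anc}$. Every anchor is feasible, so $z_{\rm anc}\le z+\Gamma_k$. For (2), we use that $0\le\delta_j\le\log(1/\psi^*)$, and that $\delta_j=0$ for $j>t$. ∎

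**Remark 5.** When $r=n$, the anchors can be added to the hNLP relaxation as cuts. Extend $m\mapsto\Gamma_m$ to a piecewise-linear function $\Gamma(\cdot)$. Each function $x\mapsto f(J)+\Gamma(s-\sum_{i\in J}x_i)$ is concave, and by Lemma 2 it is valid at feasible binary points. Maximizing the minimum of these $n$ functions and the hNLP objective is a convex problem. The resulting bound is no worse than hNLP, and by averaging over the cyclic intervals, its gap is at most $\Gamma(s(n-s)/n)$.

## 3. MERSP instances from sorter networks

We have $n$ *wires*, each either empty or occupied by one token. A *sorter* acts on an ordered list of wires. If the list holds $m$ tokens, the sorter moves them to its first $m$ wires. The *comparator* $i\to j$ is the sorter on the list $(j,i)$, so it moves a token from $i$ to $j$ when $j$ is empty.

A *layer* consists of sorters on disjoint lists, and a *network* $\mathcal N$ is a sequence of layers. Its *depth* is the number of layers, and its *width* is the greatest length of a list. We write $\mathcal N(S)$ for the final set of occupied wires when the initial set is $S$.

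A network preserves cardinality and inclusion. In particular, $\mathcal N(S\cap S')\subseteq\mathcal N(S)\cap\mathcal N(S')$. This gives the following familiar property of comparator circuits (see, for example, [Cook, Filmus and Lê, 2014]):
$$|\mathcal N(S)\setminus\mathcal N(S')|\le|S\setminus S'|.\tag{3}$$

One matrix can simulate a network on all inputs at once.

**Lemma 6.** *Let $\mathcal N$ have depth $D$ and width at most $\omega$, where $2\le\omega\le n$. Let $\eta\in(0,1)$ be rational. There is a nonsingular rational matrix $A$ of order $n$ with*
$$\operatorname{dist}\big(A\mathbb R^S,\ \mathbb R^{\mathcal N(S)}\big)\le\eta\qquad\text{for all }S\subseteq N.$$
*For fixed $D$, it is computable in polynomial time. The norms of $A$ and $A^{-1}$, and the number of nonzeros in each row and column of $A$, are bounded in terms of $D$, $\omega$ and $\eta$ alone.*

*Proof.* For $u\le\omega$, let $W_u$ be the Vandermonde matrix with entries $W_u[i,j]:=j^{i-1}$, $i,j\in[u]$. Its norm is at most $\omega^\omega$. A submatrix formed by its first $m$ rows and any $m$ columns has a nonzero integer determinant. The least singular value of this submatrix is therefore at least $\omega^{-\omega(\omega-1)}$. Put $H:=\omega^{\omega^2}$.

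For $\theta\in(0,1)$, we represent a sorter on $u$ wires by
$$\operatorname{Diag}(1,\theta,\dots,\theta^{u-1})\,W_u,\tag{4}$$
with rows and columns in the order of its list. Apply (4) to a unit vector supported on a set of $m\ge1$ wires. The first $m$ entries of the image have norm at least $\theta^{m-1}\omega^{-\omega(\omega-1)}$. The other entries have norm at most $\theta^m\omega^\omega$. The ratio of the second norm to the first is thus at most $H\theta$.

Let $G(\theta)$ be the direct sum of the matrices (4) over a layer, where unused wires count as lists of length one. If the layer takes $S$ to $S'$, then
$$\operatorname{dist}\big(G(\theta)\mathbb R^S,\mathbb R^{S'}\big)\le H\theta,\qquad \|G(\theta)\|\,\|G(\theta)^{-1}\|\le H\theta^{1-\omega}.\tag{5}$$
Also, every nonsingular $G$ satisfies $\operatorname{dist}(G\mathcal V,G\mathcal W)\le\|G\|\|G^{-1}\|\operatorname{dist}(\mathcal V,\mathcal W)$.

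Working backward from $\eta_D:=\eta$, we set
$$\theta_i:=\eta_i/(2H),\qquad \eta_{i-1}:=\theta_i^{\,\omega}.$$
Let $A:=G_D(\theta_D)\cdots G_1(\theta_1)$, where $G_i$ represents layer $i$. If the distance from the correct coordinate subspace is at most $\eta_{i-1}$ before layer $i$, then after that layer it is at most
$$H\theta_i^{1-\omega}\eta_{i-1}+H\theta_i=\eta_i .$$
The distance claim follows by induction.

Each layer increases the encoding length of the parameters by only a polynomial factor. Finally, the $\theta_i$ depend only on $D,\omega,\eta$, and each $G_i$ has blocks of order at most $\omega$. ∎

**Corollary 7.** *Suppose also that $\mathcal N(S)\subseteq[r]$ whenever $|S|=s$. For every spectrum $\mu$ of length $r$, the first $r$ rows of $A$ define an instance with spectrum $\mu$ in which all $s$-sets are feasible and*
$$\Big|f(S)-\sum_{j\in\mathcal N(S)}\delta_j\Big|\le n\mu_1\eta .$$

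*Proof.* These rows have rank $r$, so Lemma 1 applies. A nonzero vector of $A\mathbb R^S$ has a nonzero component in $\mathbb R^{\mathcal N(S)}$, because $\eta<1$. Deleting the last $n-r$ coordinates preserves this component and does not lengthen the orthogonal one. So the dimension remains $s$, and the distance remains at most $\eta$.

With $E:=(M-I_r)^{1/2}$, we have $F(\mathcal V)=\operatorname{ldet}(I_r+EP_{\mathcal V}E)$. Changing $P_{\mathcal V}$ by at most $\eta$ in norm changes each eigenvalue of this matrix by at most $\mu_1\eta$. All of these eigenvalues are at least 1, so the same bound holds for their logarithms. ∎

## 4. Comparison with the hNLP and spectral bounds

In this section, $r=n$. The *spectral bound* is the infimum, over positive diagonal matrices $Z$, of
$$\sum_{j=1}^s\big(\log\lambda_j(ZBZ)-\log\lambda_{n+1-j}(ZB_TZ)\big),$$
where $\lambda_j$ denotes the $j$-th greatest eigenvalue.

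Next we recall the hNLP bound for a pair $C_1,C_2\succ0$. Its parameters are $\psi,\gamma>0$ and $\Phi,d,p\in\mathbb R^n_{++}$, subject to the convexity conditions
$$\psi C_1\preceq C_2,\quad \operatorname{Diag}(\Phi)C_2\operatorname{Diag}(\Phi)\preceq\operatorname{Diag}(d),\quad p\ge\mathbf e,\quad \gamma d_i\le\exp(p_i-\sqrt{p_i}).\tag{6}$$
With powers taken componentwise, let
$$L_x(X):=\operatorname{Diag}((\gamma d)^x)+\gamma\operatorname{Diag}(x^{p/2})\big(\operatorname{Diag}(\Phi)X\operatorname{Diag}(\Phi)-\operatorname{Diag}(d)\big)\operatorname{Diag}(x^{p/2}).$$
Then $z_{\rm hNLP}(C_1,C_2,s)$ is the maximum of
$$\operatorname{ldet}L_x(\psi C_1)-\operatorname{ldet}L_x(C_2)-s\log\psi$$
over $x\in[0,1]^n$ with $\mathbf e^\top x=s$. The *original* bound for MERSP is $z_{\rm hNLP}(B,B_T,s)$. The *complementary* bound is $z_{\rm hNLP}(B^{-1},B_T^{-1},n-s)+\sum_j\delta_j$.

**Lemma 8.** *Let $\hat\psi$ be the greatest $\psi$ with $\psi C_1\preceq C_2$. For all parameters satisfying* (6),
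$$z_{\rm hNLP}(C_1,C_2,s)\ \ge\ -s\log\hat\psi-\frac s{n-s}\sum_{i\in N}\left(1-\frac{\hat\psi\,C_1[i,i]}{C_2[i,i]}\right).$$

*Proof.* For fixed $x$, the objective is nonincreasing in $\psi$ on $(0,\hat\psi]$ [Ponte, Fampa and Lee, 2026, §4.2]. So we may take $\psi=\hat\psi$. Let $x:=(s/n)\mathbf e$. A diagonal congruence rewrites the objective as
$$\operatorname{ldet}(\hat\psi C_1+U)-\operatorname{ldet}(C_2+U)-s\log\hat\psi,$$
where $U$ is diagonal with
$$U[i,i]=\frac{d_i}{\Phi_i^2}\Big((\gamma d_i)^{x_i-1}x_i^{-p_i}-1\Big).$$
By (6), we have $d_i/\Phi_i^2\ge C_2[i,i]$ and
$$(1-x_i)\log(\gamma d_i)\le(1-x_i)(p_i-1)\le-(p_i-1)\log x_i .$$
Hence $U[i,i]\ge C_2[i,i](1/x_i-1)=C_2[i,i](n-s)/s$. Concavity of ldet, together with $C_2-\hat\psi C_1\succeq0$, gives
$$\operatorname{ldet}(C_2+U)-\operatorname{ldet}(\hat\psi C_1+U)\le\operatorname{tr}\big(U^{-1}(C_2-\hat\psi C_1)\big).$$
Inserting the bound on $U$ completes the proof. ∎

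**Theorem 9.** *Let $\mu$ be a spectrum of length $n$ with $\mu_1>\mu_n$, and let $\varepsilon>0$. There is a positive-definite instance with spectrum $\mu$ on which the spectral bound and both hNLP bounds have gap at least $\Gamma_s-\Gamma_1-\varepsilon$, for all parameters satisfying* (6).

*Proof.* Let $A$ be the matrix (4) of the single sorter on the list $(1,n-1,n-2,\dots,2,n)$, and let $\theta\to0$. By (5), every $A\mathbb R^S$ with $|S|=s$ tends to the same coordinate subspace. Therefore
$$z\ \to\ \delta_1+\sum_{j=2}^s\delta_{n+1-j}=\sum_{j=1}^s\delta_j-(\Gamma_s-\Gamma_1).$$
It suffices to show that each of the three bounds is at least $\sum_{j\le s}\delta_j-o(1)$, uniformly in its parameters.

The first entry dominates each column of $A$, so $B[i,i]/B_T[i,i]\to\mu_1$. By Lemma 8 with $\hat\psi=1/\mu_1$, the original bound is at least $s\delta_1-o(1)$.

The last column of $W_n^{-1}$ has no zero entry, because the relevant cofactors are Vandermonde determinants. So the last entry dominates each row of $A^{-1}$, and $(B^{-1})[i,i]/(B_T^{-1})[i,i]\to1/\mu_n$. By Lemma 8 with $\hat\psi=\mu_n$, the complementary bound is at least $\sum_j\delta_j-(n-s)\delta_n-o(1)$. Both of these limits are at least $\sum_{j\le s}\delta_j$.

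Finally, given $Z$, choose an $n\times s$ matrix $Q$ with orthonormal columns such that the columns of $AZQ$ span $\mathbb R^{[s]}$. Then
$$\sum_{j\le s}\delta_j=\operatorname{ldet}(Q^\top ZBZQ)-\operatorname{ldet}(Q^\top ZB_TZQ).$$
By interlacing, this is at most the objective of the spectral bound at $Z$. ∎

**Example 10.** Let $n=40$ and $s=t=20$, with $\delta_1=\dots=\delta_{20}=1$. On every such instance, the anchored spectral bound has gap at most $\Gamma_{10}=10$. For every $\varepsilon>0$, there is such an instance on which all three earlier bounds have gap at least $19-\varepsilon$. ♣

## 5. Optimality of the anchored spectral bound

### 5.1. Graphs whose blocks are hard to split

We use three known results.

*Unique games.* A unique game is a bipartite multigraph with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,w)$. A labeling $a$ of the vertices by $[R]$ satisfies $e$ if $\pi_e(a(u))=a(w)$. The value of the game is the greatest fraction of edges satisfied by one labeling. For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$ [OpenAI, 2026]. We may assume that all left vertices $u$ have the same degree [Khot and Regev, 2008].

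*Expanders.* For every $\lambda>0$, we can construct in polynomial time, on any number of vertices, a regular multigraph whose degree depends only on $\lambda$ and whose nontrivial normalized eigenvalues have modulus at most $\lambda$. Loops are allowed. (Add loops to the graphs in [Dinur, 2007, §2], and take a power.) We call such a graph a *$\lambda$-expander*. If two vertex sets have densities $\nu$ and $\nu'$, then the fraction of arcs going from the first to the second is within $\lambda\sqrt{\nu\nu'}$ of $\nu\nu'$.

*Influential coordinates.* We call $x,x'\in\mathbb Z_q^R$ *close* if $x-x'\in\{-1,0,1\}^R$. A permutation $\pi$ of $[R]$ acts by $(\pi x)_{\pi(i)}:=x_i$. We need the following consequence of [Dinur, Mossel and Regev, 2009, Theorem 3.1].

**Lemma 11.** *For $q\ge3$ and $\varepsilon\in(0,1)$, there is an integer $K$, independent of $R$, with the following property. To each $X\subseteq\mathbb Z_q^R$ we can attach a set $I(X)\subseteq[R]$ so that:*

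- *$|I(X)|\le K/2$ and $I(\pi X)=\pi(I(X))$;*
- *if $X$ and $X'$ have density at least $\varepsilon/2$, and no point of $X$ is close to a point of $X'$, then $I(X)\cap I(X')\ne\emptyset$.*

*Proof.* Let $P$ be the symmetric Markov operator on $\mathbb Z_q$ that adds a uniform element of $\{-1,0,1\}$. The greatest modulus $\rho$ of its nontrivial eigenvalues is less than 1. Let $\Lambda(a,a')$ be the probability that two standard Gaussians with correlation $-\rho$ lie below their $a$-quantile and $a'$-quantile, respectively.

The cited theorem gives, for each $\varepsilon'>0$, constants $k'$ and $\delta'>0$ such that
$$\langle g,P^{\otimes R}g'\rangle\ge\Lambda(\mathbb Eg,\mathbb Eg')-\varepsilon'$$
for all $g,g':\mathbb Z_q^R\to[0,1]$, unless some coordinate has degree-at-most-$k'$ influence at least $\delta'$ on both functions. For one function, these influences sum to at most $k'$.

Take $\varepsilon':=\Lambda(\varepsilon/2,\varepsilon/2)/2>0$. Let $I(X)$ be the set of coordinates with such influence at least $\delta'$ on the indicator of $X$, so that $|I(X)|\le k'/\delta'$. For $X$ and $X'$ as in the statement, the inner product is zero, so a common influential coordinate exists. ∎

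The next proposition is a variant of the almost-coloring reductions of [Dinur, Mossel and Regev, 2009] and [Bansal and Khot, 2009], and its use of tuples of edges follows [Khot and Regev, 2008]. We need bounded degree and a block structure, so we give a full proof.

**Proposition 12.** *Let $\alpha,\varepsilon\in(0,1)$ be rational. There are constants $\Delta$ and $b$, with $\alpha b$ an integer, for which the following problem is NP-hard. We are given a graph of maximum degree at most $\Delta$, with a loop at each vertex. Its vertex set $V$ is partitioned into blocks $V_\sigma$ of size $b$. We must distinguish these cases.*

- *(Yes) There are $X,Z\subseteq V$ such that $|X\cap V_\sigma|=\alpha b$ for all $\sigma$, $|Z|\le\varepsilon|V|$, and every edge between $X$ and $V\setminus X$ has an end in $Z$.*
- *(No) Whenever no edge joins $X\subseteq V$ to $X'\subseteq V$, we have*
$$\sum_\sigma\min\{|X\cap V_\sigma|,\ |X'\cap V_\sigma|\}\le\varepsilon|V| .$$

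*Proof.* Choose $q\ge4/\varepsilon$ with $\alpha q$ an integer, and take $K$ from Lemma 11. Put
$$\lambda:=\frac{(\varepsilon/4)^2}{2K+1},\qquad p:=\left\lceil\frac{16K}\varepsilon\right\rceil,\qquad \zeta:=\frac{\varepsilon\lambda^2}{16p^2K^2}.$$
We start from a left-regular unique game with this $\zeta$.

A *star* is a sequence $\sigma=(e_1,\dots,e_p)$ of edges with a common left vertex, repetitions allowed. Its block is $V_\sigma:=\{\sigma\}\times\mathbb Z_q^R$. Its *ports* are the pairs $(\sigma,j)$, and port $(\sigma,j)$ is located at the right end of $e_j$.

For each right vertex $w$, we place a $\lambda$-expander on the ports located at $w$. Suppose that an expander edge joins ports of $\sigma$ and $\sigma'$ whose game edges are $e$ and $e'$. We then join $(\sigma,x)$ to $(\sigma',x')$ whenever $\pi_ex$ and $\pi_{e'}x'$ are close. Finally, we add all loops. The graph has polynomial size and bounded degree.

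*Value at least $1-\zeta$.* Let $a$ be an optimal labeling. Call a star *bad* if it contains an unsatisfied edge. At most a fraction $p\zeta\le\varepsilon/2$ of the stars are bad.

Give $(\sigma,x)$ the color $x_{a(u)}$, where $u$ is the left vertex of $\sigma$. A satisfied edge $e=(u,w)$ has $(\pi_ex)_{a(w)}=x_{a(u)}$. So, outside the blocks of bad stars, the colors of adjacent vertices differ by $-1$, $0$ or $1$. Let $X$ consist of the vertices with colors $1,\dots,\alpha q$. Let $Z$ consist of the blocks of bad stars and the vertices with colors $0$ and $\alpha q+1$. These sets satisfy (Yes).

*Value at most $\zeta$.* Suppose that $X,X'$ violate (No). Let $X_\sigma,X'_\sigma\subseteq\mathbb Z_q^R$ be their parts in block $\sigma$. Call a star and its ports *mixed* if both parts have density at least $\varepsilon/2$. More than a fraction $\varepsilon/2$ of the stars are mixed.

For a mixed star, put $L(\sigma):=I(X_\sigma)\cup I(X'_\sigma)$, and give port $(\sigma,j)$ the list $\pi_{e_j}(L(\sigma))$. Other ports have empty lists. By Lemma 11, two mixed ports that are adjacent in an expander have intersecting lists.

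Fix $w$. Let $\phi_c$ be the fraction of its ports whose list contains $c$, so that $\sum_c\phi_c\le K$. The set $\Pi(w):=\{c:\phi_c\ge\lambda\}$ has at most $K/\lambda$ elements. Call a port at $w$ *popular* if its list meets $\Pi(w)$. Let $\nu$ be the fraction of the ports at $w$ that are mixed but not popular. The ends of each arc among these ports share a label outside $\Pi(w)$. Hence
$$\nu^2-\lambda\le\sum_{c\notin\Pi(w)}(\phi_c^2+\lambda\phi_c)\le2\lambda K,$$
and so $\nu\le\varepsilon/4$. Summing over $w$, we see that more than a fraction $\varepsilon/4$ of all ports are popular.

Now say that game edges $e=(u,w)$ and $e'=(u,w')$ *agree* if $\pi_e^{-1}(\Pi(w))$ meets $\pi_{e'}^{-1}(\Pi(w'))$. Let $\beta$ be the probability that two independent uniform edges at a uniform $u$ agree. We form a random labeling by independent choices:

- label each $w$ by a uniform member of $\Pi(w)$;
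- for each $u$, choose a uniform edge $e'=(u,w')$, and label $u$ by a uniform member of $\pi_{e'}^{-1}(\Pi(w'))$.

We use arbitrary labels where these sets are empty. The expected fraction of satisfied edges is at least $\beta(\lambda/K)^2$, so $\beta\le\zeta K^2/\lambda^2$.

Because $|L(\sigma)|\le K$, a star with more than $K$ popular ports has agreeing edges in two different positions. So the fraction of popular ports is at most $K/p+p^2\beta\le\varepsilon/8$. This is a contradiction. ∎

### 5.2. From graphs to networks

We now stack tokens on the vertices and let them fall to lower levels along edges. In the Yes case, a full stack on $X$ leaks only slowly. In the No case, every input settles to a height that is nearly constant within most blocks.

**Proposition 13.** *Let $\alpha,\varepsilon\in(0,1)$ be rational. Consider networks on $n$ wires, together with a set $\Omega$ of $s:=\alpha n$ marked wires. For depth and width bounded in terms of $\alpha$ and $\varepsilon$, it is NP-hard to distinguish these cases.*

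- *(Yes) Some $s$-set $S$ has $|\mathcal N(S)\cap\Omega|\ge s-\varepsilon n$.*
- *(No) Every $s$-set $S$ has $|\mathcal N(S)\cap\Omega|\le\alpha s+\varepsilon n$.*

*Proof.* Let $h:=\lceil4/\varepsilon\rceil$, and take a graph from Proposition 12 with $h^{-5}$ in place of $\varepsilon$. The wires are the pairs $(v,\ell)\in V\times[h]$, so $n=h|V|$. We call $\ell$ the *level* of the wire.

For $\ell<h$, *phase $\ell$* applies the comparator $(v,\ell+1)\to(u,\ell)$ for every ordered pair of adjacent vertices, including $u=v$. By edge-coloring a bipartite graph, this takes at most $\Delta$ layers. A *sweep* consists of phases $1,\dots,h-1$.

The network performs $h^4$ identical sweeps. It then sorts each set $V_\sigma\times\{\ell\}$, and we mark the first $\alpha b$ wires of each of these lists.

*Yes case.* Start with $S:=X\times[h]$. In one phase, each vertex sends at most one token and receives at most one. A token leaving $X\times[h]$ is either sent by a vertex of $Z\cap X$ or received by a vertex of $Z\setminus X$. So at most $|Z|$ tokens leave in each phase, and at most $h^5|Z|\le|V|=n/h$ leave in total. Each set $V_\sigma\times\{\ell\}$ contains only $\alpha b$ wires of $X\times[h]$. After the last layer, at least $s-n/h$ marked wires are therefore occupied.

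*No case.* Start with any $s$-set $S_0$, and let $S_i$ be the occupied set after $i$ sweeps. We first show that the last sweep moves few tokens.

By (3), the numbers $m_i:=|S_{i-1}\setminus S_i|$ are nonincreasing. Each move lowers the sum of the levels of the tokens by one. So there are at most $hn$ moves in total, and the number of moves in sweep $i$ lies between $m_i$ and $hm_i$. It follows that $m_{h^4}\le n/h^3$, and that the last sweep makes at most $n/h^2$ moves. Let $Z'$ be the set of vertices involved in these moves. Then $|Z'|\le2n/h^2$.

The wires of vertices outside $Z'$ do not change during the last sweep. Let $X_\ell$ and $X'_\ell$ be the sets of those vertices whose level-$\ell$ wire is occupied and empty, respectively. Put $X_{h+1}:=\emptyset$. Every comparator was applied during this sweep, so no edge joins $X_{\ell+1}$ to $X'_\ell$. Because of the loops, $X_{\ell+1}\subseteq X_\ell$.

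Let $y_{\sigma\ell}$ be the number of tokens on $V_\sigma\times\{\ell\}$ after the last sweep. We have
$$\min\{y_{\sigma\ell},b-y_{\sigma\ell}\}\le\min\{|X_{\ell+1}\cap V_\sigma|,|X'_\ell\cap V_\sigma|\}+|(X_\ell\setminus X_{\ell+1})\cap V_\sigma|+|Z'\cap V_\sigma| .$$
We sum this, using (No) of Proposition 12 at each level and the nesting of the $X_\ell$:
$$\sum_{\sigma,\ell}\min\{y_{\sigma\ell},b-y_{\sigma\ell}\}\le h\cdot h^{-5}|V|+|V|+h|Z'|\le\frac{4n}h .$$
For $0\le y\le b$, we have $\min\{\alpha b,y\}\le\alpha y+\min\{y,b-y\}$. Therefore
$$|\mathcal N(S_0)\cap\Omega|=\sum_{\sigma,\ell}\min\{\alpha b,y_{\sigma\ell}\}\le\alpha s+\varepsilon n .\qquad∎$$

Up to $2\varepsilon n$, the two cases differ by $s-\alpha s=s(n-s)/n$ tokens, which is the exchange distance in Lemma 3.

### 5.3. Instances with a prescribed spectrum

The next lemma converts a difference of $m$ tokens into a difference of $\Gamma_m$ in objective value.

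**Lemma 14.** *Let $\mathcal N$ be a network of fixed depth with a set $\Omega$ of $g$ marked wires. Let $c_0,c_1$ be integers with*
$$0\le c_0<c_1\le\min\{g,s\},\qquad s-c_0\le n-g,$$
*and put $m:=c_1-c_0$. Let $\mu$ be a rational spectrum of length $r$, where $s+m\le r\le n$, and let $\eta\in(0,1)$ be rational.*

*In polynomial time, we can construct an instance with spectrum $\mu$ in which all $s$-sets are feasible and, up to an error of at most $n\mu_1\eta$,*
$$f(S)=\begin{cases}\sum_{j\le s}\delta_j,&\text{if }|\mathcal N(S)\cap\Omega|\ge c_1;\\[2pt] \sum_{j\le s}\delta_j-\Gamma_m,&\text{if }|\mathcal N(S)\cap\Omega|\le c_0.\end{cases}$$

*Proof.* We append two layers. The first sorts the marked wires $a_1,\dots,a_g$ and, separately, the unmarked wires $b_1,\dots,b_{n-g}$. With $c:=|\mathcal N(S)\cap\Omega|$, the occupied wires are now $a_1,\dots,a_c$ and $b_1,\dots,b_{s-c}$.

The second layer sorts the two lists
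$$(a_1,\dots,a_{c_0},\,b_{s-c_0+1},\dots,b_{n-g})\qquad\text{and}\qquad(b_1,\dots,b_{s-c_1},\,a_{c_1+1},\dots,a_g).$$
Whatever $c$ is, these lists hold exactly $c_0$ and $s-c_1$ tokens. So the same $s-m$ wires on these lists end up occupied for every $S$. We renumber those wires as $m+1,\dots,s$.

The wires outside the two lists form two groups of size $m$. We renumber $a_{c_0+1},\dots,a_{c_1}$ as $1,\dots,m$, and $b_{s-c_1+1},\dots,b_{s-c_0}$ as $r-m+1,\dots,r$. Every output now lies in $[r]$. It equals $[s]$ if $c\ge c_1$, and it equals $\{m+1,\dots,s\}\cup\{r-m+1,\dots,r\}$ if $c\le c_0$. The result follows from Corollary 7. ∎

Fix a rational $\alpha\in(0,1)$. A *family of spectra* assigns a rational spectrum to each sufficiently large $n$ for which $s:=\alpha n$ is an integer. We require that its length satisfies $s<r\le n$, that $\mu_1>\mu_r$, and that it can be written down in time polynomial in $n$. The first two requirements exclude only cases in which $\Gamma_k=0$.

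**Theorem 15.** *Fix rational $\alpha,\varepsilon\in(0,1)$ and any family of spectra. Consider the MERSP instances with $s=\alpha n$ whose spectrum is the prescribed one. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, on all of these instances,*

- *an upper bound with gap at most $(1-\varepsilon)\Gamma_k$, or*
- *a feasible set $S$ with $f(S)\ge z-(1-\varepsilon)\Gamma_k$.*

*Proof.* Apply Proposition 13 with $\varepsilon_0:=\varepsilon\alpha(1-\alpha)/8$. We may assume that $n$ is large, so $k\ge1$. Put
$$c_0:=\lfloor\alpha s+\varepsilon_0n\rfloor,\qquad m:=\min\{k,\ \lceil s-\varepsilon_0n\rceil-c_0\},\qquad c_1:=c_0+m .$$
The second term in the minimum is at least $(1-\varepsilon/4)s(n-s)/n$. So $(1-\varepsilon/4)k\le m\le k$, and concavity gives $\Gamma_m\ge(1-\varepsilon/4)\Gamma_k$.

Lemma 14 applies with $g=s$. Indeed, $c_1\le s$ and $s+m\le r$. Also $\alpha s\ge2s-n$, so $c_0\ge2s-n$, which is the condition $s-c_0\le n-g$. We choose $\eta$ so that
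$$n\mu_1\eta=\frac\varepsilon8\Big(1-\frac{\mu_r}{\mu_1}\Big)\le\frac\varepsilon8\,\Gamma_1\le\frac\varepsilon8\,\Gamma_k .$$
This $\eta$ has polynomial encoding length. The resulting instance satisfies
$$z\ge\sum_{j\le s}\delta_j-\frac\varepsilon8\Gamma_k\quad\text{(Yes)},\qquad z\le\sum_{j\le s}\delta_j-\Big(1-\frac{3\varepsilon}8\Big)\Gamma_k\quad\text{(No)}.$$
The two thresholds differ by $(1-\varepsilon/2)\Gamma_k$. Either kind of algorithm locates $z$ in an interval of length $(1-\varepsilon)\Gamma_k$, and so it distinguishes the two cases. The margin is at least $(\varepsilon/2)(1-\mu_r/\mu_1)$, so polynomially many bits of the logarithms suffice. ∎

Together, Theorems 4 and 15 answer the question of §1. Theorem 15 applies in particular to branch-and-bound with any polynomial-time bound and any polynomial limit on the number of nodes.

### 5.4. Sparse and well-conditioned instances

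The long sorters in Lemma 14 produce ill-conditioned matrices. For the guarantee (2), we can replace them by an expander, as in the approximate halvers of [Ajtai, Komlós and Szemerédi, 1983].

**Theorem 16.** *Fix rational $\alpha,\psi,\varepsilon\in(0,1)$ and $\tau>0$. There is a constant $\kappa$ for which it is NP-hard to compute an upper bound with gap at most*
$$(1-\varepsilon)\min\left\{t,\frac{s(n-s)}n\right\}\log\frac1{\psi^*}$$
*on the instances with $s=\alpha n$, $t=\lfloor\tau n\rfloor$ and $\psi^*=\psi$ whose covariance matrix $C$ has condition number at most $\kappa$ and at most $\kappa$ nonzeros per row.*

*Proof.* Apply Proposition 13 with $\varepsilon_0:=\varepsilon\min\{\tau,\alpha(1-\alpha)\}/10$. Let $m:=\min\{t,\lfloor s(n-s)/n\rfloor\}$. Split $\Omega$ into a set $\Omega_1$ of size $m$ and a set $\Omega_0$ of size $s-m\ge\alpha s$.

Place an $\varepsilon_0$-expander on all $n$ wires. For each of its edges between $\Omega_1$ and $\Omega_0$, append a comparator directed toward $\Omega_0$. This adds a bounded number of layers. In these layers, wires of $\Omega_1$ only lose tokens, and wires of $\Omega_0$ only gain them. So, at the end, no edge joins an occupied wire of $\Omega_1$ to an empty wire of $\Omega_0$. By the expander estimate, one of these two sets has size at most $\varepsilon_0n$.

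In the No case, $\Omega$ holds at most $\alpha s+\varepsilon_0n$ tokens. Either alternative then leaves at most $2\varepsilon_0n$ tokens on $\Omega_1$. In the Yes case, some input leaves at most $\varepsilon_0n$ wires of $\Omega$ empty, and so at least $m-\varepsilon_0n$ tokens on $\Omega_1$.

Renumber the wires so that $\Omega_1=[m]$. Let $r:=n$, with $\mu_j:=1/\psi$ for $j\le m$ and $\mu_j:=1$ otherwise. Apply Corollary 7 with a constant $\eta\le\varepsilon_0\psi\log(1/\psi)$, and add $t-m$ independent targets of variance one. Then
$$z\ge(m-2\varepsilon_0n)\log(1/\psi)\quad\text{(Yes)},\qquad z\le3\varepsilon_0n\log(1/\psi)\quad\text{(No)}.$$
For large $n$, the difference exceeds the gap in the statement.

The depth, the width and $\eta$ are all constant. By Lemma 6, $A$ has boundedly many nonzeros in each row and column, and $A$ and $A^{-1}$ have bounded norm. The construction in Lemma 1 then expresses $(Y_N,Y_T)$ as the image, under a matrix with these same properties, of independent variables with variances $1$ or $1/\psi-1$. This gives the claims about $C$. ∎

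On these instances, observing all of $Y_N$ has value $m\log(1/\psi)$. So it is NP-hard to tell whether some $s$ observations capture almost all of the available information, or whether all choices of $s$ observations capture almost none of it.

## 6. Outlook

Our comparison of bounds concerns the worst case for a given spectrum. We have not run numerical experiments, and on benchmark data the hNLP bound may well be much smaller than $z_{\rm anc}$. It would be useful to test the cuts of Remark 5 within branch-and-bound, with incumbents as additional anchors.

The constant $\kappa$ in Theorem 16 grows very quickly as $\varepsilon\to0$. We do not know the best gap when the spectrum and a small condition number are prescribed together. It is also open how fast the best gap decreases when the running time is allowed to be $2^{cn}$ for a small constant $c$.

## Appendix

The proof of the following statement does not use unique games.

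**Proposition 17.** *For each rational $\alpha\in(0,1)$, there is a $c>0$ such that Theorem 15 holds with $\Gamma_{\min\{k,\lfloor cn\rfloor\}}$ in place of $\Gamma_k$.*

By concavity, this quantity is at least a constant multiple of $\Gamma_k$ for large $n$. It equals $\Gamma_k$ when $t\le cn$.

*Proof.* By [Papadimitriou and Yannakakis, 1991] and [Arora et al., 1998], there are constants $\Delta$ and $\beta\in(0,1)$ for which the following is NP-hard. Given an integer $\ell$ and a graph with $v$ vertices, $e$ edges and maximum degree at most $\Delta$, decide whether the least vertex cover has size at most $\ell$ (Yes) or at least $\ell+\beta v$ (No). We may assume $e/\Delta\le\ell\le v$.

Let $h:=\lceil2\Delta/\beta\rceil$. Give each vertex a sorter on $h+\Delta$ wires, and assign distinct wires among its last $\Delta$ to its incident edges. In a second layer, apply a comparator to the two wires of each edge, and mark the receiving wire. This uses $n_0:=(h+\Delta)v$ wires. Put $s_0:=(h+\Delta)\ell$.

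In the Yes case, $s_0$ tokens can fill the sorters of a vertex cover, and then all marked wires end up occupied. In the No case, suppose that at most $s_0$ tokens are used. At most $s_0/h\le\ell+\beta v/2$ vertices receive more than $h$ tokens. These vertices leave at least $\beta v/2$ edges uncovered, and the marked wires of those edges remain empty.

Choose $n=O(v)$ such that $s=\alpha n$ is an integer and $\min\{s,n-s\}\ge2n_0$. Add $n-n_0$ idle wires, and mark $s-s_0$ of them. There are now $g:=e+s-s_0$ marked wires, and $n_0\le g\le s$.

Removing one input token removes only one output token. So moving an input token to an empty marked idle wire never lowers the number of occupied marked wires, and we may assume that all marked idle wires are filled. The greatest number of occupied marked wires is therefore $g$ in the Yes case and at most $g-\beta v/2$ in the No case.

Fix $c>0$ with $cn\le\beta v/2$, and let $m:=\min\{k,\lfloor cn\rfloor\}$. Lemma 14 applies with $c_1:=g$ and $c_0:=g-m$, because $m\le g$ and $m\le r-s\le n-s$. With $\eta$ chosen as in the proof of Theorem 15, the optimal values in the two cases differ by at least $(1-\varepsilon/4)\Gamma_m$. ∎
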